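\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ball}{\bar{\mathcal{B}}}
\DeclareMathOperator{\Sharp}{Sharp}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Sharpness of Stability Regions and Its Impact on\\ Safe Optimization with Bandit Feedback}
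\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the safe optimization problem of Hutchinson, Turan and Alizadeh when the safety requirement is the stability of a linear system with $m$ states. We show that the sets of stable real polynomials and stable real matrices have sharpness $\Theta(\Delta^{1/\lceil m/2\rceil})$. The main step is that every stable real matrix of bounded norm lies within distance $r$ of a matrix with real stability radius $\Omega(r^{\lceil m/2\rceil})$. We also compute the local exponent at every boundary point from its Jordan form, and extend both results to the stabilizing gains of any controllable system. These exponents determine the optimal regret up to a logarithmic factor. It is $\tilde\Theta(T^{1-1/(2\lceil m/2\rceil)})$ for the worst Lipschitz reward. On stable polynomials of degree $m\ge5$, almost every linear reward forces regret $\Omega(T^{3/4})$ on every safe algorithm. Hence the known $\tilde{\mathcal O}(T^{2/3})$ guarantee cannot be extended to stability constraints.
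\end{abstract}

\section{Introduction}

A learning algorithm that tunes a feedback controller is usually required to keep the closed loop stable, or to keep its poles inside a prescribed disc. This constraint is nonconvex. Its boundary is singular at repeated poles, and optimization tends to produce such poles \cite{blo,np}. It is therefore natural to ask what the constraint costs a learner.

Hutchinson, Turan and Alizadeh \cite{hta} introduced a model in which this question can be posed. An unknown linear function of the action must stay in a known compact set. They bound the regret through the \emph{sharpness} of the set, which is the distance one may have to travel to gain a safety margin $\Delta$. For \emph{polytope-sharp} sets, meaning compact unions of full-dimensional polytopes, they obtain regret $\tilde{\mathcal O}(T^{2/3})$.

In this work, we compute the sharpness of stability regions and use it to find the best possible regret on them. The obvious way to gain margin is to add damping. Adding damping $r$ to a Jordan block of size $m$ gives a margin of only about $r^m$. We show that a perturbation of the same size can always give a margin of order $r^{\lceil m/2\rceil}$, uniformly over bounded sets of real matrices, and that this exponent is optimal. We then show that the Jordan form at the optimum fixes the regret exponent whenever the reward decays linearly away from the optimum. For almost every linear reward on stable polynomials of degree $m$, the optimal regret is $\tilde\Theta(T^{1-1/(2k)})$ for an explicit integer $k$ between $\lceil m/4\rceil$ and $\lceil m/2\rceil$.

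\textbf{Related work:} Safe linear bandits were studied in \cite{aat}, using the confidence sets of \cite{aps}. For vector responses, the rate of \cite{hta} was later improved to $\tilde{\mathcal O}(\sqrt T)$ for linear rewards, convex safety sets and star-convex action sets \cite{hta2}. Square-root regret is also known for certain nonconvex feature sets with a scalar linear constraint \cite{rok}. The lower bound of \cite{pgb} for stage-wise linear constraints is of order $\sqrt T$ when the safety gap is fixed. These results do not determine the rate on stability regions.

The singularities of the stability boundary have been studied through normal forms and tangent cones by Levantovskii \cite{lev}, Burke and Overton \cite{bo}, and Mailybaev and Seyranian \cite{ms}. This is the closest earlier work. We take from it the observation that a stable perturbation of size $r$ splits a multiple eigenvalue by about $\sqrt r$ along the boundary. A tangent cone detects a cusp but does not give its width. In low dimensions the width can be read from the Routh--Hurwitz inequalities or from Bottema's umbrella \cite{ko}. We are not aware of an earlier formula for general Jordan structure, or of a uniform bound with the optimal exponent. Topological properties of the set of stabilizing gains are studied in \cite{bmm}.

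Our proofs also use Arnold's local reduction of matrix families \cite{arn}, Stewart's block diagonalization argument \cite{ste}, and the splitting of a stable matrix into skew and dissipative parts, as in \cite{gs}. The passage from geometry to regret uses the standard two-point and elliptical potential arguments.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_2$ for the spectral norm, and $\rho(\cdot)$ for the spectral radius. Also, $\|x\|_V=\sqrt{x^\top Vx}$, and $\ball(y,r)$ is the closed ball with center $y$ and radius $r$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $r$, $\Delta$ or $T$. A tilde, as in $\tilde\Theta$, hides logarithmic factors.

\section{Problem Setup}

We use the model of \cite{hta}, with actions and responses of the same dimension $n$. In round $t=1,\dots,T$, the agent picks $x_t\in\mathcal A:=\ball(0,L)$ and observes $y_t=\Theta_*x_t+\epsilon_t$, where $\Theta_*\in\R^{n\times n}$ is unknown. The agent knows the reward function $f$ and a compact safety set $\cE\subset\R^n$ with $0$ in its interior. The action is safe if $\Theta_*x_t\in\cE$.

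\begin{assumption}\label{as:par}
The matrix $\Theta_*$ is \emph{admissible}: it is invertible, its rows have norm less than a known $S$, and $\Theta_*^{-1}\cE$ lies in the interior of $\mathcal A$.
\end{assumption}

\begin{assumption}
Given the past and $x_t$, each entry of $\epsilon_t$ has mean zero and is $R$-subgaussian, for a known $R>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
The function $f$ is $M$-Lipschitz on $\cE$.
\end{assumption}

Every point of $\cE$ is then an attainable response, so the regret is
\[
R_T=\sum_{t=1}^T\big(f(y_*)-f(\Theta_*x_t)\big),
\]
where $y_*$ maximizes $f$ on $\cE$. An algorithm is \emph{$\delta$-safe} if, for each admissible parameter, all of its $T$ actions are safe with probability at least $1-\delta$.

Since safety sets are closed, we count marginal cases as stable. The discrete-time and continuous-time stability regions are
\[
\cS_m=\{A\in\R^{m\times m}:\rho(A)\le1\},\qquad
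\cH_m=\{A\in\R^{m\times m}:\re\lambda\le0\text{ for all eigenvalues }\lambda\}.
\]
With $p_y(z)=z^m+y_1z^{m-1}+\dots+y_m$ and a fixed $\kappa>1$, our two safety sets are
\[
\cP_m=\{y\in\R^m:\text{all roots of }p_y\text{ satisfy }|z|\le1\},\qquad
\cM_m=\{A\in\cS_m:\|A\|_2\le\kappa\}.
\]
In the first case the response is a closed-loop characteristic polynomial and $n=m$. In the second it is a closed-loop matrix and $n=m^2$.

\section{Algorithm}\label{sec:alg}

Our upper bounds are attained by the algorithm of \cite{hta}, which we recall. Fix $\nu>0$. Let $V_t=\nu I+\sum_{s\le t}x_sx_s^\top$, and let $\hat\theta^i_t=V_t^{-1}\sum_{s\le t}x_sy^i_s$ estimate the $i$th row of $\Theta_*$. Set
\begin{gather*}
\sqrt{\beta_t}=R\sqrt{n\log\big(n(1+tL^2/\nu)/\delta\big)}+\sqrt\nu S,\\
\mathcal C_t=\{\Theta:\|\theta^i-\hat\theta^i_t\|_{V_t}\le\sqrt{\beta_t}\text{ for every row }\theta^i\},\qquad
\mathcal G_t=\{x\in\mathcal A:\Theta x\in\cE\ \ \forall\Theta\in\mathcal C_t\}.
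\end{gather*}
Choose $\varrho\in(0,L]$ with $\ball(0,\sqrt nS\varrho)\subseteq\cE$, so that actions of norm $\varrho$ are safe.

\medskip\noindent\textbf{Algorithm 1} (\cite{hta}).
\begin{enumerate}
\item For $t\le T'$, draw $x_t$ uniformly and independently from the sphere of radius $\varrho$.
\item For $t>T'$, choose $(x_t,\tilde\Theta_t)$ to maximize $f(\Theta x)$ over $\mathcal G_{t-1}\times\mathcal C_{t-1}$, and play $x_t$.
\end{enumerate}

\section{Regret Analysis}

We first measure the cusps of the stability regions, and then convert their exponents into matching bounds on the regret.

\subsection{Geometric Properties of Stability Regions}\label{sec:geo}

Appendix \ref{app:geo} contains the proofs for this section.

\begin{definition}[\cite{hta}]
For a compact set $\cD$, let $\cD_\Delta=\{y:\ball(y,\Delta)\subseteq\cD\}$. When this set is nonempty, the \emph{sharpness} of $\cD$ is $\Sharp_\cD(\Delta)=\sup_{y\in\cD}\operatorname{dist}(y,\cD_\Delta)$.
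\end{definition}

Using another norm for the ball changes only the constants below. To treat individual rewards, we also need a local notion.

\begin{definition}
Let $\cD$ be a closed set, $y\in\cD$ and $k\ge1$.
\begin{itemize}
\item $\cD$ is \emph{$k$-thick on} $\mathcal Z\subseteq\cD$ if there are $c,r_0>0$ such that $\cD\cap\ball(z,r)$ contains a closed ball of radius $cr^k$ for all $z\in\mathcal Z$ and $0<r\le r_0$. We say \emph{at} $y$ if $\mathcal Z=\{y\}$, and \emph{near} $y$ if $\mathcal Z$ is a neighborhood of $y$ in $\cD$.
\item $\cD$ is \emph{$k$-thin at} $y$ if there is a $C^1$ function $g$ defined near $y$, with $\nabla g(y)\ne0$, such that $0\le g(z)\le C\|z-y\|^k$ for all $z\in\cD$ near $y$.
\item $\cD$ has \emph{order $k$} at $y$ if it is both $k$-thick and $k$-thin at $y$.
\end{itemize}
\end{definition}

A polytope with nonempty interior has order $1$ at each boundary point. For stability regions, the order is given by the Jordan form.

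\begin{theorem}\label{thm:local}
Let $A\in\cS_m$ with $\rho(A)=1$. For each eigenvalue $\lambda$ on the unit circle, let $\mu_\lambda$ be the size of its largest Jordan block, and put
\[
k_\lambda=\begin{cases}\lceil\mu_\lambda/2\rceil&\text{if }\lambda=\pm1,\\ (\mu_\lambda+1)/2&\text{otherwise.}\end{cases}
\]
Then $\cS_m$ has order $k(A):=\max_\lambda k_\lambda$ at $A$.
\end{theorem}

Theorem \ref{thm:local} does not give an upper bound on the sharpness. Its constants depend on a Jordan basis of $A$, which can be arbitrarily ill-conditioned. Our main result removes this dependence. We state it in continuous time, where the \emph{margin} of $A\in\cH_m$ is its real stability radius,
\[
\mar(A)=\max\{\Delta\ge0:\ball(A,\Delta)\subseteq\cH_m\}.
\]

\begin{theorem}\label{thm:uniform}
For every $m$ there is $c_m>0$ with the following property. If $A\in\cH_m$, $\|A\|\le1$ and $0<r\le1$, then some $A'\in\cH_m$ satisfies
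\[
\|A'-A\|\le r\qquad\text{and}\qquad\mar(A')\ge c_m\,r^{\lceil m/2\rceil}.
\]
The exponent cannot be reduced.
\end{theorem}

To prove this, we fill in the lower triangle of the Schur form so that the off-diagonal part becomes skew in a weighted inner product. This gives the exponent $(m+1)/2$, which suffices for odd $m$. For even $m$, a further factor $\sqrt r$ must be saved. We move to a nearby matrix that maximizes a weighted product of the decay rates of the modes. At this matrix, either all modes decay at exactly the same rate, or two adjacent blocks of the Schur form are weakly coupled. Each alternative yields the missing factor, by a different construction.

The same exponents hold under state feedback, whatever the number of inputs.

\begin{corollary}\label{cor:gains}
Let $(A,B)$ be a controllable real pair with $m$ states, and let $\mathcal K=\{K:\rho(A+BK)\le1\}$. Then $\mathcal K$ is $\lceil m/2\rceil$-thick on each of its compact subsets. It has order $k(A+BK)$ at each $K$ with $\rho(A+BK)=1$, and this order equals $\lceil m/2\rceil$ for some $K$. The same statements hold for $\cP_m$, with $\mu_\lambda$ the multiplicity of the root $\lambda$.
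\end{corollary}

\begin{corollary}\label{cor:sharp}
For $\cE\in\{\cP_m,\cM_m\}$, the set $\cE$ is $\lceil m/2\rceil$-thick on all of $\cE$, and
\[
\Sharp_\cE(\Delta)=\Theta\big(\Delta^{1/\lceil m/2\rceil}\big)\qquad\text{as }\Delta\to0.
\]
Neither set is polytope-sharp when $m\ge3$.
\end{corollary}

\subsection{Regret Bounds}\label{sec:reg}

We say that $f$ \emph{decays linearly from} $y_*\in\cE$ if, for some $\alpha>0$,
\[
f(y_*)-f(y)\ge\alpha\|y-y_*\|\qquad\text{for all }y\in\cE.
\]
For such rewards, the order at $y_*$ determines the regret. The proofs are in Appendix \ref{app:reg}.

\begin{theorem}\label{thm:regret}
Let Assumptions \ref{as:par}--\ref{as:lip} hold, and fix $\delta\in(0,1/10]$. Suppose that $f$ decays linearly from $y_*$ and that $\cE$ has order $k$ at $y_*$. Then the following hold for all large $T$.
\begin{enumerate}
\item[(a)] If the noise is i.i.d.\ $N(0,R^2I)$, every $\delta$-safe algorithm has $R_T\ge cT^{1-1/(2k)}$ with probability at least $0.7$.
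\item[(b)] Algorithm 1 with $T'=\lceil T^{1-1/(2k)}\rceil$ is $\delta$-safe, and has $R_T\le CT^{1-1/(2k)}(\log T)^{1/k}$ with probability at least $1-2\delta$.
\end{enumerate}
\end{theorem}

The lower bound holds at every admissible $\Theta_*$, with a constant that does not depend on the algorithm. We summarize (a) and (b) by saying that the optimal regret is $\tilde\Theta(T^{1-1/(2k)})$.

One might hope that cusps matter only for specially chosen rewards. In fact, linear rewards on $\cP_m$ are maximized at roots of high multiplicity.

\begin{corollary}\label{cor:linear}
Let $\cE=\cP_m$ and $f(y)=a^\top y$. For all $a$ outside a finite union of hyperplanes, the maximizer is $(z-1)^j(z+1)^{m-j}$ for some $j$, and the optimal regret is
\[
\tilde\Theta\big(T^{1-1/(2k)}\big),\qquad k=\Big\lceil\frac{\max(j,m-j)}2\Big\rceil\ge\Big\lceil\frac m4\Big\rceil .
\]
In particular, it is $\Omega(T^{3/4})$ for all such $a$ when $m\ge5$.
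\end{corollary}

\begin{corollary}\label{cor:worst}
Let $\cE\in\{\cP_m,\cM_m\}$ and $k=\lceil m/2\rceil$. For every $M$-Lipschitz $f$, some $\delta$-safe algorithm satisfies the bound of Theorem \ref{thm:regret}(b), with $C$ independent of $f$. For some such $f$, the bound of Theorem \ref{thm:regret}(a) holds.
\end{corollary}

For comparison, inserting Corollary \ref{cor:sharp} into the main theorem of \cite{hta} gives $\tilde{\mathcal O}(T'+T(T')^{-1/(2k)})$, which is at best $\tilde{\mathcal O}(T^{1-1/(2k+1)})$. Thus $2k+1$ can be improved to $2k$, and no further.

\section{Examples}

The first obstruction can be checked by hand. Let $\cE=\cP_3$ and $f(y)=-y_1$, the sum of the roots $z_1,z_2,z_3$. The optimum is $(z-1)^3$, and the regret of a response $y$ is $G=\sum_i\re(1-z_i)$. One root is real, and $|1-z|^2\le2\re(1-z)$ on the unit disc. Hence $0\le p_y(1)\le G^2$ on $\cP_3$. On the other hand,
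\[
p_{(1+\varepsilon)y}(1)=(1+\varepsilon)p_y(1)-\varepsilon .
\]
An action that is safe for both $\Theta_*$ and $(1+\varepsilon)\Theta_*$ therefore has $G^2\ge\varepsilon/(1+\varepsilon)$. A gain error of $\varepsilon=cT^{-1/2}$ cannot be reliably detected, so the regret is $\Omega(T^{3/4})$.

The exponents of $T$ in Corollary \ref{cor:linear} for small degrees are as follows.
\begin{center}
\begin{tabular}{c|cccc}
degree $m$&$1,2$&$3,4$&$5,6$&$7,8$\\\hline
exponents&$1/2$&$1/2,\ 3/4$&$3/4,\ 5/6$&$3/4,\ 5/6,\ 7/8$
\end{tabular}
\end{center}
The exponent $2/3$ also occurs. The set $\cP_4$ has order $3/2$ at $(z^2+1)^2$, so a reward that decays linearly from this point has optimal regret $\tilde\Theta(T^{2/3})$.

All of these statements are for fixed $m$, and our proof does not give an explicit $c_m$ for even $m$. The regret bounds concern the observation model of \cite{hta}. We do not treat learning from a single state trajectory.

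\appendix

\section{Proofs from Section \ref{sec:geo}}\label{app:geo}

For $\F\in\{\R,\CC\}$, let $\cH_m(\F)$ be the set of matrices in $\F^{m\times m}$ with spectrum in the closed left half-plane. Note that $k$-thickness implies $k'$-thickness for $k'\ge k$.

\subsection{Local Reductions}

\begin{lemma}\label{lem:thin}
Let $\cD$ be $k$-thin at $y$, with function $g$, and let $u=-\nabla g(y)$. There is $c>0$ such that, if $0<\varepsilon\le c$, $\|u'-u\|\le c$, and both $z$ and $z+\varepsilon u'$ lie in $\cD$, then $\|z-y\|\ge c\varepsilon^{1/k}$. In particular, $\operatorname{dist}(y,\cD_\Delta)\ge c'\Delta^{1/k}$ for some $c'>0$ and all small $\Delta$.
\end{lemma}
\begin{proof}
The bound is trivial for $z$ outside a fixed small neighborhood of $y$. Inside it, continuity of $\nabla g$ gives
\[
0\le g(z+\varepsilon u')\le g(z)-\varepsilon\|u\|^2/2\le C\|z-y\|^k-\varepsilon\|u\|^2/2.
\]
For the last claim, take $u'=u$ and $\varepsilon=\Delta/\|u\|$.
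\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\phi$ be smooth near $y\in\cD_1$ with surjective derivative at $y$, and let $\cD_1=\phi^{-1}(\cD_2)$ near $y$. Each of the properties ``$k$-thick at'', ``$k$-thick near'' and ``$k$-thin at'' holds for $(\cD_1,y)$ if and only if it holds for $(\cD_2,\phi(y))$. Moreover, a product is $k$-thick at (near) a point if all its factors are, and $k$-thin if one factor is.
\end{lemma}
\begin{proof}
The statements about products follow from the definitions. Local diffeomorphisms are bi-Lipschitz, so they preserve all three properties. By the normal form of a submersion, we may assume that $\cD_1=\cD_2\times\R^l$ and that $\phi$ is the projection. The properties then pass from $\cD_2$ to $\cD_1$ by the product rule. Conversely, balls project to balls. A function $g$ that shows thinness of $\cD_1$ has a local minimum at $y$ along the factor $\R^l$, so its gradient has no component in that factor. Fixing the $\R^l$ coordinate therefore gives a function that shows thinness of $\cD_2$.
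\end{proof}

\begin{lemma}\label{lem:reduce}
Let $A\in\cS_m$. Let $\lambda_i$ be its distinct eigenvalues with $|\lambda_i|=1$ and $\im\lambda_i\ge0$, and let $m_i$ be their algebraic multiplicities. Put $\F_i=\R$ if $\lambda_i$ is real, and $\F_i=\CC$ otherwise. There are nilpotent $N_i\in\F_i^{m_i\times m_i}$, with largest Jordan block of size $\mu_{\lambda_i}$, such that:
\begin{itemize}
\item $\cS_m$ is $k$-thick at (near) $A$ if every $\cH_{m_i}(\F_i)$ is $k$-thick at (near) $N_i$;
\item $\cS_m$ is $k$-thin at $A$ if some $\cH_{m_i}(\F_i)$ is $k$-thin at $N_i$.
\end{itemize}
\end{lemma}
\begin{proof}
Extend the list to all eigenvalues with $\im\lambda_i\ge0$. After a real similarity, $A=\diag(A_i)$, where $A_i\in\F_i^{m_i\times m_i}$ has the single eigenvalue $\lambda_i$. Here a complex matrix is viewed as a real matrix of twice the size. Consider
\[
\phi(U,(Z_i))=U\diag(Z_i)U^{-1},\qquad Z_i\in\F_i^{m_i\times m_i}.
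\]
Its derivative at $(I,(A_i))$ is surjective. Indeed, a Sylvester equation with disjoint spectra is always solvable. So the commutators $XA-AX$ produce all off-diagonal blocks. They also produce the conjugate-linear part of each complex diagonal block, since $\lambda_i\ne\bar\lambda_i$ there. The variations of the $Z_i$ produce the rest.

The preimage of $\cS_m$ is the product of an open set and the sets $\{\rho(Z_i)\le1\}$. If $|\lambda_i|<1$, then $A_i$ is interior to its factor. If $|\lambda_i|=1$, the local diffeomorphism $Z\mapsto(Z-\lambda_iI)(Z+\lambda_iI)^{-1}$ takes the factor to $\cH_{m_i}(\F_i)$. It takes $A_i$ to a nilpotent $N_i$ with the same index of nilpotency as $A_i-\lambda_iI$. Now apply Lemma \ref{lem:transfer}.
\end{proof}

\subsection{Constructing Matrices with Large Margin}

In this subsection, $0<r\le1$, and constants depend only on $m$ and on an upper bound for $\|A\|$. We use the Lyapunov bound
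\begin{equation}\label{eq:lyap}
QA'Q^{-1}+(QA'Q^{-1})^*\preceq-2\sigma I
\quad\Longrightarrow\quad
A'+F\in\cH_m(\CC)\ \text{ whenever }\ \|F\|\le\frac{\sigma}{\|Q\|_2\|Q^{-1}\|_2}.
\end{equation}
It holds because the Hermitian part of $Q(A'+F)Q^{-1}$ is negative semidefinite.

Every real matrix is orthogonally similar to a \emph{standard Schur form}. This is a block upper triangular matrix whose diagonal blocks, in any prescribed order, are $1\times1$ or of the form
\[
\begin{pmatrix}-\gamma&w\\-v&-\gamma\end{pmatrix},\qquad w\ge v>0.
\]
To obtain it from a real Schur form, rotate each $2\times2$ block to equalize its diagonal entries, and then swap or negate coordinates. Orthogonal similarity preserves distances and margins.

\begin{lemma}\label{lem:skew}
\emph{(a)} If $A\in\cH_m(\F)$, then $\cH_m(\F)$ contains a ball of radius $r^{(m+1)/2}$ centered within $Cr$ of $A$.

\emph{(b)} Let $A$ be a real standard Schur form whose eigenvalues have real parts at most $-\gamma\le0$. Suppose that two adjacent diagonal blocks, with indices $a$ and $b=a+1$, satisfy
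\[
A_{ab}=XA_{bb}-A_{aa}X,\qquad\|X\|\le\xi,\qquad\xi\ge1.
\]
Then some $A'$ within $Cr$ of $A$ has $\mar(A')\ge c(\gamma+r)r^{(m-2)/2}/\xi$.
\end{lemma}
\begin{proof}
(a) First let $A$ be a real standard Schur form. In each $2\times2$ block, replace $v$ by $v'=\max(v,rw)$, so that $1\le w/v'\le1/r$. This changes $A$ by at most $Cr$. Write the result as $D+N$, with $D$ block diagonal and $N$ strictly block upper triangular. Define $P=\diag(p_1,\dots,p_m)$ by $p_1=1$ and
\[
\frac{p_{i+1}}{p_i}=\begin{cases}w/v'&\text{if $i$ and $i+1$ form a block},\\1/r&\text{otherwise.}\end{cases}
\]
The off-diagonal part of $PD$ is skew. Hence $PD+D^\top P\preceq-2\gamma P$ whenever the eigenvalues of $A$ have real parts at most $-\gamma$. Let $E=-P^{-1}N^\top P$. Then $|E_{ji}|=|N_{ij}|p_i/p_j\le r|N_{ij}|$, and $P(N+E)$ is skew. Thus \eqref{eq:lyap} applies to $A'=D+N+E-rI$, with $Q=P^{1/2}$ and $\sigma=r$. The claim follows from $p_m\le r^{-(m-1)}$. Over $\CC$, use the triangular Schur form and replace transposes by adjoints.

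(b) Form $D+N$ as above. Call the boundary between blocks $a$ and $b$ the \emph{cut}. Let $\Sigma$ be diagonal, with entries $1$ before the cut and $1/\xi$ after it. Let $\hat X$ have the block $X/\xi$ in position $(a,b)$ and zeros elsewhere, so that $\hat X^2=0$. Put $W=\Sigma(I+\hat X)$. Then $\|W\|_2\|W^{-1}\|_2\le4\xi$.

The matrix $\Sigma^{-1}N\Sigma$ is obtained from $N$ by dividing the entries that cross the cut by $\xi$. Therefore
\[
W^{-1}(D+N)W=D+\tilde N+Z,
\]
where $\tilde N$ is strictly block upper triangular, $\tilde N_{ab}=0$, $\|\tilde N\|\le C$, and $Z$ is supported on block $(a,b)$. That block is
\[
Z_{ab}=\frac{A_{ab}+D_{aa}X-XD_{bb}}{\xi}=\frac{(D_{aa}-A_{aa})X-X(D_{bb}-A_{bb})}{\xi},
\]
so $\|Z\|\le Cr$.

Define $P$ as in (a), except that the ratio across the cut is $1$. Now $p_m\le r^{-(m-2)}$. Every nonzero entry of $\tilde N$ crosses a block boundary other than the cut, so $E=-P^{-1}\tilde N^\top P$ still has $\|E\|\le Cr$. The matrix $E$ is strictly block lower triangular and $E_{ba}=0$. It follows that
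\[
(I+\hat X)E(I-\hat X)=E+\hat XE-E\hat X
\]
is strictly block lower triangular as well. The map $Y\mapsto\Sigma Y\Sigma^{-1}$ does not enlarge entries below the diagonal. Hence $\|WEW^{-1}\|\le Cr$, and
\[
A'=D+N+WEW^{-1}-(r+\|Z\|)I
\]
lies within $Cr$ of $A$.

Since $Z$ is upper triangular and the $p_i$ are nondecreasing, $\|P^{1/2}ZP^{-1/2}\|\le\|Z\|$. So \eqref{eq:lyap} applies with $Q=P^{1/2}W^{-1}$ and $\sigma=\gamma+r$. Finally, $\|Q\|_2\|Q^{-1}\|_2\le4\xi r^{-(m-2)/2}$.
\end{proof}

The next construction uses the fact that the perturbations are real.

\begin{lemma}\label{lem:graded}
Let $A=D^0+N$ be real. Suppose that $D^0$ is block diagonal, with $2\times2$ blocks $\left(\begin{smallmatrix}0&w_l\\-v_l&0\end{smallmatrix}\right)$, $w_l\ge v_l\ge0$, and possibly one further zero block of any size. Suppose that each coordinate $i$ has a level $\ell(i)\in\{1,\dots,q\}$, constant on each $2\times2$ block, and that $N_{ij}=0$ unless $\ell(i)<\ell(j)$. Then some $A'$ within $Cr$ of $A$ has $\mar(A')\ge cr^q$.
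\end{lemma}
\begin{proof}
\emph{Step 1: separate the frequencies.} Let there be $s$ blocks of the first kind. Increase each $w_l$ by $r$. In order of increasing $w_l$, choose $v_l'\in[v_l+r,v_l+2sr]$ so that the numbers $b_l=w_lv_l'$ satisfy
\[
|b_l-b_j|\ge r\max(w_l,w_j)\qquad(l\ne j).
\]
This is possible because each earlier block excludes an interval of length $2r$. Call the new blocks $D_l$ and the new block diagonal matrix $D$. Then $\|D-D^0\|\le Cr$, $D_l^2=-b_lI$, $\|D_l\|\le Cw_l$, and the singular values of $D_l$ are at least $r$.

If $Z=D_lX-XD_j$ with $l\neq j$, then $D_lZ+ZD_j=(b_j-b_l)X$. Hence $\|X\|\le C\|Z\|/r$. The same bound holds when one of the two blocks is the further zero block, by the bound on the singular values. Therefore $\mathcal L(Y)=DY-YD$ is invertible on the real matrices with zero diagonal blocks, and its inverse has norm at most $C/r$.

\emph{Step 2: there is $c_1>0$ such that $D+G-2rI\in\cH_m$ for all real $G$ with $\|G\|\le c_1r$.} Let $Y$ have zero diagonal blocks and $\|Y\|\le1/2$. Write $H(Y)$ and $O(Y)$ for the block diagonal and off-diagonal parts of $G(I+Y)$. Both have norm at most $\frac32\|G\|$. For small $c_1\le1/2$, the continuous map
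\[
Y\mapsto\mathcal L^{-1}\big(YH(Y)-O(Y)\big)
\]
sends the ball $\|Y\|\le1/2$ into itself. By Brouwer's theorem it has a fixed point. At that point, $(D+G)(I+Y)=(I+Y)(D+H)$. So $D+G$ is similar to the real block diagonal matrix $D+H$, where $\|H\|<r$.

The matrices $D_l+tH_l$, $0\le t\le1$, are nonsingular, so $\det(D_l+H_l)>0$. The two eigenvalues of $D_l+H_l$ are thus conjugate, or real with the same sign. In both cases their real parts are at most $|\tr H_l|<2r$. The eigenvalues from the further block have modulus less than $r$. This proves the claim.

\emph{Step 3: rescale.} Let $\theta=c_1r/(1+\|N\|)$ and $\Sigma=\diag(\theta^{\ell(i)})$, which commutes with $D$. If $\|F\|\le\theta^q$, then
\[
\|\Sigma^{-1}(N+F)\Sigma\|\le\theta\|N\|+\theta^{1-q}\|F\|\le c_1r.
\]
By Step 2, the matrix $A'=D+N-2rI$ has margin at least $\theta^q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

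By Lemma \ref{lem:reduce}, it suffices to prove the following.

\begin{lemma}\label{lem:nil}
Let $N\in\F^{m\times m}$ be nilpotent, with largest Jordan block of size $\mu$. Then $\cH_m(\F)$ has order $k$ at $N$, where $k=\mu/2$ if $\F=\R$ and $\mu$ is even, and $k=(\mu+1)/2$ otherwise.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:transfer}, we may take $N$ in Jordan form.

\emph{Thickness.} Let $P$ be diagonal, with entry $r^{1-i}$ at the $i$th coordinate of each Jordan block. Then $P(N-rN^\top)$ is skew. By \eqref{eq:lyap}, $\cH_m(\F)$ contains the ball of radius $r^{(\mu+1)/2}$ about $N-rN^\top-rI$.

If $\F=\R$ and $\mu$ is even, give level $\lceil i/2\rceil$ to the $i$th coordinate of each Jordan block. Let $D^0$ consist of the entries of $N$ that join equal levels. The last coordinates of the Jordan blocks of odd size form a zero block of $D^0$. After permuting coordinates, Lemma \ref{lem:graded} applies with $q=\mu/2$.

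\emph{Thinness.} If $k=1$, take $g(Z)=-\re\tr Z$. Now let $k>1$. Let $Z\in\cH_m(\F)$ have $r=\|Z-N\|\le1$ and eigenvalues $-\gamma_j+\mathrm i\omega_j$, where $\gamma_j\ge0$. Since $\tr N=\tr N^2=0$,
\[
\sum_j\gamma_j=-\re\tr Z\le Cr,\qquad
\sum_j\omega_j^2=\sum_j\gamma_j^2-\re\tr Z^2\le Cr.
\]
Hence $h(Z):=\tr\big((-\mathrm iZ)^\mu\big)=\sum_j(\omega_j+\mathrm i\gamma_j)^\mu$ satisfies
\[
|h(Z)|\le Cr^{\mu/2},\qquad|\im h(Z)|\le Cr^{(\mu+1)/2}.
\]
The derivative of $h$ at $N$ is $F\mapsto\mu(-\mathrm i)^\mu\tr(N^{\mu-1}F)$, and $N^{\mu-1}\ne0$. Put $g_0=h$ if $\F=\R$ and $\mu$ is even, and $g_0=\im h$ otherwise. In each case $g_0$ is real, $\nabla g_0(N)\ne0$, and $|g_0(Z)|\le Cr^k$. Since $k>1$, the function $g(Z)=g_0(Z)+C\|Z-N\|^k$ is $C^1$ and has the same gradient at $N$. It shows $k$-thinness.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}

We first show that every stable matrix is close to one that is covered by Lemma \ref{lem:skew}(b) or, after a shift, by Lemma \ref{lem:graded}.

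\begin{lemma}\label{lem:extremal}
There is $C_0$, depending only on $m$, with the following property. For every $A\in\cH_m$ and $r>0$, there is a real $A^\circ$ within $2r$ of $A$, whose eigenvalues have largest real part $-\gamma<0$, such that one of the following holds.
\begin{enumerate}
\item[(i)] All eigenvalues of $A^\circ$ have real part $-\gamma$.
\item[(ii)] In a standard Schur form of $A^\circ$, two adjacent blocks satisfy $A^\circ_{ab}=XA^\circ_{bb}-A^\circ_{aa}X$ with $\|X\|\le C_0\gamma/r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $Z\in\cH_m$, let $0\le\gamma_1\le\dots\le\gamma_m$ be the negatives of the real parts of its eigenvalues. For $t\in[1,2]$, define
\[
\Psi(Z)=\prod_{i=1}^m\gamma_i^{\,m+1-i},\qquad
\psi(t)=\max\{\Psi(Z):Z\in\cH_m,\ \|Z-A\|\le tr\}.
\]
The maximum exists by continuity. The function $\psi$ is nondecreasing, and the choice $Z=A-rI/\sqrt m$ shows that it is positive. By the Tarski--Seidenberg theorem, it is semialgebraic jointly in $(A,r,t)$.

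\emph{Step 1: there is $C_0$ such that, for all $(A,r)$, some point of differentiability $t\in(1,2)$ has $\psi'(t)\le C_0\psi(t)$.} Suppose not. Then for every $K>0$, the set of pairs $(A,r)$ with $\psi'>K\psi$ at all points of differentiability in $(1,2)$ is nonempty. Let $h(K)$ be the infimum of $\psi(2)/\psi(1)$ over this set. Then $h$ is finite and semialgebraic. Since $\log\psi$ is nondecreasing, $\log\psi(2)-\log\psi(1)\ge\int_1^2\psi'/\psi$. Hence $h(K)\ge e^K$. This is impossible, because a semialgebraic function of one variable is bounded by a polynomial near infinity \cite[Proposition 2.6.1]{bcr}.

Take such a $t$, and let $A^\circ$ attain $\psi(t)$. All its eigenvalues have negative real part. For $\|E\|=1$ and small $s>0$, the matrix $A^\circ+sE$ is thus feasible in the definition of $\psi(t+s/r)$. Therefore
\begin{equation}\label{eq:slope}
\log\Psi(A^\circ+sE)-\log\Psi(A^\circ)\le C_0s/r+o(s).
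\end{equation}

\emph{Step 2: transfer damping between two blocks.} Suppose that (i) fails, so that $\gamma=\gamma_1=\dots=\gamma_j<\gamma_{j+1}$ for some $j$. Take a standard Schur form of $A^\circ$ ordered by increasing $\gamma_i$. Let block $a$ end at coordinate $j$, and let $b=a+1$. These two blocks have disjoint spectra, so the equation in (ii) has a solution $X$. We may assume that $X\ne0$.

Let $E$ have the block $X^\top/\|X\|$ in position $(b,a)$ and zeros elsewhere. Adding $sE$ moves only the eigenvalues of the principal submatrix on blocks $a$ and $b$. In that submatrix, the spectral projector for the eigenvalues of $A^\circ_{aa}$ is
\[
\Pi=\begin{pmatrix}I&-X\\0&0\end{pmatrix}.
\]
The sum of this isolated group of eigenvalues therefore has derivative $\tr(\Pi E)=-\|X\|$ at $s=0$. The total trace does not change. So the sum of the $\gamma_i$ increases by $\tau=s\|X\|+o(s)$ in block $a$, and decreases by $\tau$ in block $b$.

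For small $s$, each of the two groups remains a single real eigenvalue or a conjugate pair, so the change is shared equally within it. The ordering of the $\gamma_i$ is also preserved. The exponents in $\Psi$ are at least $m+1-j$ on block $a$, and at most $m-j$ on block $b$. Hence the left side of \eqref{eq:slope} is at least
\[
\frac{(m+1-j)\tau}{\gamma}-\frac{(m-j)\tau}{\gamma_{j+1}}+o(s)\ge\frac{s\|X\|}{\gamma}+o(s).
\]
Letting $s\to0$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
It suffices to find $A'$ within $Cr$ of $A$, since we can then replace $r$ by $r/C$. For odd $m$, use Lemma \ref{lem:skew}(a). For even $m$, take $A^\circ$ from Lemma \ref{lem:extremal}, and note that $\gamma\le\|A^\circ\|\le3$.

In case (i), the spectrum of $A^\circ+\gamma I$ is imaginary. Take a standard Schur form with the zero eigenvalues last. Their number is even, so they can be grouped into blocks $\left(\begin{smallmatrix}0&w\\0&0\end{smallmatrix}\right)$, with $w\ge0$ after changes of sign. Give level $l$ to the $l$th block. Lemma \ref{lem:graded} yields a matrix within $Cr$ of $A^\circ+\gamma I$ with margin at least $cr^{m/2}$. Subtracting $\gamma I$ does not decrease the margin.

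In case (ii), apply Lemma \ref{lem:skew}(b) with $\xi=\max(1,\|X\|)\le C(\gamma+r)/r$. The margin is at least $c(\gamma+r)r^{(m-2)/2}/\xi\ge cr^{m/2}$.

The exponent is optimal by Lemmas \ref{lem:thin} and \ref{lem:nil}, applied to a small multiple of the nilpotent Jordan block of size $m$.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:gains} and \ref{cor:sharp}}

Let $k=\lceil m/2\rceil$. We first show that $\cS_m$ is $k$-thick near each of its points, using Lemma \ref{lem:reduce}. A real factor is $k$-thick on bounded sets, by Theorem \ref{thm:uniform} and scaling. A complex factor is $(m_i+1)/2$-thick on bounded sets by Lemma \ref{lem:skew}(a), and it has $(m_i+1)/2\le m_i\le m/2$. This proves the claim. By a finite cover, thickness near every point implies thickness on every compact subset.

\begin{proof}[Proof of Corollary \ref{cor:gains}]
Let $\phi(K,U)=U(A+BK)U^{-1}$, so that $\phi^{-1}(\cS_m)=\mathcal K\times GL_m(\R)$. With $Z=A+BK$, its derivative at $(K,I)$ is
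\[
(K',X)\mapsto BK'+XZ-ZX.
\]
Suppose that the functional $\tr(Y\,\cdot)$ vanishes on the range. Then $YB=0$ and $YZ=ZY$, so $YZ^iB=0$ for all $i$. The pair $(Z,B)$ is controllable, so $Y=0$. Thus the derivative is surjective, and Lemma \ref{lem:transfer} gives the statements on thickness and order.

By Heymann's lemma \cite{hey}, there are $K_1$ and $v$ such that $(A+BK_1,Bv)$ is a controllable single-input pair. Placing all of its poles at $1$ gives a cyclic closed-loop matrix with characteristic polynomial $(z-1)^m$. This matrix has one Jordan block, so the order there is $k$.

For the companion pair, $\mathcal K$ equals $\cP_m$ up to a signed permutation of coordinates. Companion matrices have one Jordan block for each eigenvalue, which gives the last statement.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The set $\cP_m$ is $k$-thick on itself by Corollary \ref{cor:gains}. For $A\in\cM_m$ and $r\le1$, we have $(1-r)A\in\cM_m$, and every matrix in $\ball((1-r)A,r)$ has spectral norm at most $\kappa$. Since $\cS_m$ is $k$-thick on $\cM_m$, the set $\cM_m$ is also $k$-thick on itself. Thus $\Sharp_\cE(\Delta)\le C\Delta^{1/k}$ in both cases.

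Each set has a point of order $k$. For $\cP_m$ take $(z-1)^m$. For $\cM_m$ take $I+\frac{\kappa-1}2J$, where $J$ is the nilpotent Jordan block. Lemma \ref{lem:thin} gives the lower bound on the sharpness. If $k>1$, it also shows that $\cE$ is not $1$-thick at this point. Hence no full-dimensional polytope in $\cE$ contains it.
\end{proof}

\section{Proofs from Section \ref{sec:reg}}\label{app:reg}

\subsection{Proof of Theorem \ref{thm:regret}(a)}

The point $y_*$ is not interior to $\cE$, so $y_*\ne0$. Take $u$ from Lemma \ref{lem:thin} at $y_*$, and let
\[
Q=uy_*^\top/\|y_*\|^2,\qquad\Theta_\varepsilon=(I+\varepsilon Q)\Theta_*.
\]
The admissible matrices form an open set, so $\Theta_\varepsilon$ is admissible for small $\varepsilon$. Suppose that $x$ is safe for both parameters, and put $z=\Theta_*x$. Then $z$ and $z+\varepsilon Qz$ lie in $\cE$. If $z$ is near $y_*$, then $Qz$ is near $u$, and Lemma \ref{lem:thin} gives $\|z-y_*\|\ge c\varepsilon^{1/k}$. Otherwise this bound is trivial. So $x$ has regret at least $\alpha c\varepsilon^{1/k}$ under $\Theta_*$.

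By the chain rule, the Kullback--Leibler divergence between the laws of the history under the two parameters is at most $T\varepsilon^2\|Q\Theta_*\|_2^2L^2/(2R^2)$. Take $\varepsilon=c/\sqrt T$, with $c$ so small that this is at most $1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$.

Consequently, under $\Theta_*$, all actions of a $\delta$-safe algorithm are safe for both parameters with probability at least $1-2\delta-1/10\ge0.7$. On this event, $R_T\ge cT^{1-1/(2k)}$. \qed

\subsection{Proof of Theorem \ref{thm:regret}(b)}

We use three known facts. Let $\lambda_-=\varrho^2/n$.
\begin{enumerate}
\item[(F1)] With probability at least $1-\delta$, $\Theta_*\in\mathcal C_t$ for all $t$ \cite[Theorem 2, applied to each row]{aps}.
\item[(F2)] If $T'\ge8L^2\log(n/\delta)/\lambda_-$, then $\lambda_{\min}(V_{T'})\ge\nu+\lambda_-T'/2$ with probability at least $1-\delta$ \cite[Lemma 1]{aat}.
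\item[(F3)] $\sum_{t\le T}\min(1,\|x_t\|^2_{V_{t-1}^{-1}})\le2n\log(1+TL^2/(n\nu))$ \cite[Lemma 11]{aps}.
\end{enumerate}
Fact (F1) gives $\delta$-safety. Assume the events in (F1) and (F2), and fix $t>T'$. Define the norm $w_t(x)=2\sqrt{n\beta_T}\,\|x\|_{V_{t-1}^{-1}}$. For all $x$ and all $\Theta\in\mathcal C_{t-1}$,
\[
\|(\Theta-\Theta_*)x\|\le w_t(x)\le\eta\|\Theta_*x\|,\qquad\eta:=C\sqrt{\log T/T'}.
\]
Let $e_t=\|\Theta_*x_t-y_*\|$, which is at most the diameter of $\cE$. We claim that
\begin{equation}\label{eq:key}
e_t^k\le C\big(w_t(x_t)+\eta e_t\big).
\end{equation}

Assume that $e_t>0$. Let $c_0,r_0$ be the constants of thickness at $y_*$, and set
\[
r=e_t\min\{1,\ \alpha/(2M),\ r_0/\operatorname{diam}\cE\}.
\]
Choose $\ball(\bar y,c_0r^k)\subseteq\cE\cap\ball(y_*,r)$, and put $\bar x=\Theta_*^{-1}\bar y\in\mathcal A$. By the triangle inequality,
\[
w_t(\bar x)\le w_t(x_t)+\eta\|\bar y-\Theta_*x_t\|\le w_t(x_t)+2\eta e_t.
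\]
If $w_t(\bar x)>c_0r^k$, this gives \eqref{eq:key}. Otherwise $\bar x\in\mathcal G_{t-1}$, so the optimistic response $\tilde y=\tilde\Theta_tx_t\in\cE$ satisfies $f(\tilde y)\ge f(\bar y)$. Then
\[
\alpha\|\tilde y-y_*\|\le f(y_*)-f(\bar y)\le Mr\le\alpha e_t/2.
\]
Hence $e_t/2\le\|\tilde y-\Theta_*x_t\|\le w_t(x_t)$. Since $e_t$ is bounded, \eqref{eq:key} holds in this case too.

For $k=1$ and large $T$, we have $C\eta\le1/2$, so \eqref{eq:key} gives $e_t\le Cw_t(x_t)$. For $k>1$, it gives
\[
e_t\le Cw_t(x_t)^{1/k}+C\eta^{1/(k-1)}.
\]
Here $\eta^{1/(k-1)}\le CT^{-1/(2k)}$, because $\frac{2k-1}{2k(2k-2)}>\frac1{2k}$.

For large $T$, fact (F2) gives $\|x_t\|_{V_{t-1}^{-1}}\le1$, so (F3) gives $\sum_{t>T'}w_t(x_t)^2\le C\log^2T$. By H\"older's inequality,
\[
\sum_{t>T'}w_t(x_t)^{1/k}\le T^{1-1/(2k)}(C\log^2T)^{1/(2k)}.
\]
The result follows from $R_T\le MT'\operatorname{diam}\cE+M\sum_{t>T'}e_t$. \qed

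\subsection{Proof of Corollaries \ref{cor:linear} and \ref{cor:worst}}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Let $v_j\in\cP_m$ be the coefficient vector of $(z-1)^j(z+1)^{m-j}$. Fam and Meditch \cite{fm} showed that $\cP_m$ lies in the convex hull of $v_0,\dots,v_m$. Indeed, a stable linear factor is a convex combination of $z-1$ and $z+1$. A stable real quadratic is a convex combination of $(z-1)^2$, $z^2-1$ and $(z+1)^2$. Multiplying the factors gives the inclusion.

Suppose that $a$ avoids the hyperplanes $a^\top(v_i-v_j)=0$, $i\ne j$, and let $v_j$ be the best vertex. Write $y\in\cP_m$ as a convex combination $\sum_i\pi_iv_i$. Then
\[
f(v_j)-f(y)\ge(1-\pi_j)\min_{i\ne j}a^\top(v_j-v_i),\qquad
\|y-v_j\|\le(1-\pi_j)\operatorname{diam}\cP_m.
\]
So $f$ decays linearly from $v_j$. By Corollary \ref{cor:gains}, the order at $v_j$ is $\lceil\max(j,m-j)/2\rceil$. Now apply Theorem \ref{thm:regret}.
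\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:worst}]
The agent knows $f$ and $\cE$, so it can choose a maximizer $y_*$ and run Algorithm 1 with the reward $-M\|y-y_*\|$. The regret for $f$ is at most the regret for this reward. The proof of Theorem \ref{thm:regret}(b) uses $k$-thickness at $y_*$ but not thinness, and by Corollary \ref{cor:sharp} the constants of thickness do not depend on $y_*$. For the lower bound, take $f(y)=-M\|y-y_*\|$ at a point $y_*$ of order $\lceil m/2\rceil$.
\end{proof}

\end{document}
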